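# Recycling the sample in sequential $L_2$-approximation: the optimal error profile for bounded orthonormal systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm SALT of Gobet and Surana approximates $f=\sum_k\alpha_k\phi_k$ in steps, draws a fresh sample at each step, and must be tuned to the regularity of $f$. We study a variant in which all steps use the same $N$ independent simulations. For an orthonormal system bounded by $c$, and $n=N/c^2$, a convex combination of such runs, chosen independently of $f$, has mean-square error at most
$$C\sum_k(1+n/k)^2e^{-n/k}|\alpha_k|^2,$$
with $C$ an absolute constant. For group characters one explicit run suffices. In the worst case over bounded systems, no estimator can replace $(1+n/k)^2$ by a factor of smaller order. We deduce the minimax risk, in the same worst-case sense, up to absolute constants: it is $s^2(2s/(en))^{2s}$ on Sobolev ellipsoids of order $1\le s\le\sqrt n/8$. We also show that, for systems of modulus one, no deterministic schedule of the original algorithm reaches this profile.

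*Keywords:* Sequential approximation, Monte-Carlo methods, Kaczmarz algorithm, Minimax risk

*MSC:* 65C05, 41A25, 62C20

## 1. Introduction

### 1.1. The problem

Let $Y$ have law $\mu$, and let $Y_1,\dots,Y_N$ be independent copies of $Y$. We want to recover $f=\sum_{k\ge1}\alpha_k\phi_k\in L_2(\mu)$ from the values $f(Y_i)$. Functions are complex-valued; the upper bounds hold unchanged for real ones. We assume throughout:

**(H1)** $(\phi_k)_{k\ge1}$ is orthonormal in $L_2(\mu)$.

**(H2)** There are finite non-decreasing numbers $\Lambda_K$ with $\sum_{k\le K}|\phi_k|^2\le\Lambda_K$ a.e.

Some results need the following stronger hypothesis.

**(H3)** $|\phi_k|\le c$ a.e. for all $k$. In this case we take $\Lambda_K=c^2K$ and set $n=N/c^2$.

At each step, SALT [6] estimates the first coefficients of the current residual by empirical means over a new sample. If $f$ is a finite sum of known length, one schedule gives geometric convergence. If $f$ has known finite smoothness, another gives the optimal polynomial rate. These schedules share the budget between the dimensions in different ways.

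We ask whether the budget has to be shared at all. *If every step reuses the whole sample, can one procedure serve all dimensions at once, and what is the best error it can guarantee on each coefficient?* The answer is given by the function
$$\psi(x)=(1+x)^2e^{-x}.$$
Under (H3), the $k$-th coefficient can be made to contribute at most $C\psi(n/k)|\alpha_k|^2$ to the mean-square error, for all $k$ together (Theorem 2.2). There are bounded systems for which this cannot be improved (Corollary 3.1).

The exponential is the probability of missing a cell of mass $1/(c^2k)$. The quadratic factor is the cost of treating neighbouring dimensions simultaneously. It is absent when $f$ lies in one known finite-dimensional space.

### 1.2. Literature background and applications

Iterated residual corrections appear in Maire [8], Wasilkowski and Woźniakowski [13] and Krieg [7]. When $|\phi_k|\equiv1$, Krieg's method is a SALT schedule. For the Sobolev ellipsoids of Section 4.1, it gives a root-mean-square error at most $2^{s\lceil2s+3\rceil+1}N^{-s}$, with a schedule that depends on $s$. For $1\le s\le\sqrt N/8$ we obtain $Cs(2s/e)^sN^{-s}$, without knowing $s$. This is optimal up to the absolute constant $C$ in the worst case over such systems.

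For least squares with points drawn from $\mu$, the general bound of Cohen, Davenport and Leviatan [3] requires $\Lambda_K\lesssim N/\log N$ and a bound on $\|f\|_\infty$. Cohen and Dolbeault [4] remove the logarithm by designing dependent points, an option that is not available in our setting. Adcock and Gupta [1] use independent points and adapt to an unknown anisotropy, by a nonlinear method and up to logarithms. Here the ordering of the basis is given.

Our elementary step is a relaxed Kaczmarz step, and Lemma 2.1 is the usual estimate for it [12, 9]. Stochastic gradient methods with growing spaces [14] or with several passes [10] have been studied in noisy regression. The coupon collector obstruction is classical, see [11], and our lower bound combines it with the van Trees argument [5]. To our knowledge, the profile $\psi$ and both its upper and lower bounds are new.

### 1.3. Organization of the paper

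Section 2 gives the algorithm and the upper bounds. Section 3 gives the lower bounds and the minimax risk, and Section 4 treats examples. Theorem 2.2 is proved in the Appendix.

**Extra notations.**

- $\|\cdot\|$ is the norm of $L_2(\mu)$, or the operator norm. We write $V_K=\operatorname{span}(\phi_1,\dots,\phi_K)$ and $f_K=\sum_{k\le K}\alpha_k\phi_k$.
- $C$ is an absolute constant that may change from line to line. $A\asymp B$ means $A\le CB$ and $B\le CA$.

## 2. The recycled algorithm

### 2.1. Heuristics

Reusing a point destroys the independence on which the analysis of SALT rests. Two observations replace it. First, a small enough one-point correction acts on the error as a contraction for every sample, so later steps cannot undo earlier gains. Second, if the points are visited cyclically, the error created by a short block of points is next acted on by all the *other* points. These are independent of the block, so each error is damped by almost $N$ independent simulations.

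### 2.2. Detailed algorithm

A *chain* $W$ is a sequence of finite-dimensional subspaces
$$W_1\supset W_2\supset\dots\supset W_N\supset W_{N+1}=\{0\}$$
of $L_2(\mu)$ whose reproducing kernels $\kappa_t$ satisfy $\kappa_t(y,y)\le N/t$ a.e. Equivalently, $|v|^2\le(N/t)\|v\|^2$ a.e. for all $v\in W_t$. The *canonical chain* is
$$W_t=V_{K_t},\qquad K_t=\max\{K\ge0:\Lambda_K\le N/t\},$$
with $\Lambda_0=0$. Under (H3), $K_t=\lfloor n/t\rfloor$.

Start from $g=0$, and perform the passes $t=N,N-1,\dots,1$ in this order.

**(Pass $t$)** For $i=1,\dots,N$, set
$$g\leftarrow g+\frac tN\big(f(Y_i)-g(Y_i)\big)\,\kappa_t(\cdot,Y_i).$$

We denote the output by $A_Wf$. It is linear in $f$, and we put $\mathcal E_W(f)=\mathbb E\|f-A_Wf\|^2$.

For the canonical chain, each update is a SALT step with one simulation, damped by $t/N$. The only inputs are $N$ and $(\Lambda_K)$. A run uses $N$ evaluations of $f$ and $O(N^2\log(2N))$ arithmetic operations.

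### 2.3. Convergence results

**Lemma 2.1.** *Let $\gamma=t/N$, $v\in W_t$, $r\in L_2(\mu)$, and $v'=v-\gamma(v(Y)+r(Y))\kappa_t(\cdot,Y)$. Then almost surely*
$$\|v'\|^2\le\|v\|^2-\gamma|v(Y)|^2+\gamma|r(Y)|^2.$$
*In particular $\mathbb E\|v'\|^2\le(1-\gamma)\|v\|^2+\gamma\|r\|^2$, and $\|v'\|\le\|v\|$ a.s. if $r=0$.*

*Proof.* Put $a=v(Y)$ and $b=r(Y)$. By the reproducing property,
$$\|v'\|^2=\|v\|^2-2\gamma\operatorname{Re}\big((a+b)\bar a\big)+\gamma^2|a+b|^2\kappa_t(Y,Y).$$
Now use $\gamma\kappa_t(Y,Y)\le1$ and $|a+b|^2-2\operatorname{Re}((a+b)\bar a)=|b|^2-|a|^2$. $\square$

**Theorem 2.1 (Error propagation along the passes).** *Let $W$ be a chain, let $P_t$ be the orthogonal projection on $W_t$, and put $r_t=f-P_tf$. For every $f\in L_2(\mu)$,*
$$\mathcal E_W(f)^{1/2}\le7\sum_{t=1}^{N+1}t\,e^{-t/2}\,\|r_t\|.\tag{2.1}$$

*Proof.* During pass $t$, follow $d=P_tf-g\in W_t$. When the pass begins, $d$ is increased by $\delta_t=(P_t-P_{t+1})f$, and $\|\delta_t\|\le\|r_{t+1}\|$. The $i$-th update then reads
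$$d\leftarrow T_{t,i}\,d-\frac tN\,r_t(Y_i)\kappa_t(\cdot,Y_i),\qquad T_{t,i}v=v-\frac tN\,v(Y_i)\kappa_t(\cdot,Y_i).\tag{2.2}$$
By Lemma 2.1, $T_{t,i}$ is a.s. a contraction of $W_t$. Moreover, if $v$ is a random element of $W_t$ independent of $Y_i$, then
$$\mathbb E\|T_{t,i}v\|^2\le(1-t/N)\,\mathbb E\|v\|^2.\tag{2.3}$$

Split pass $t$ into $t$ blocks $I$ of consecutive indices, with $|I|\le N/t+1$. Let $Z_{t,I}$ be the result of running (2.2) over the block $I$, starting from $0$. It depends only on $(Y_i)_{i\in I}$. Lemma 2.1 and induction along the block give $\mathbb E\|Z_{t,I}\|^2\le\|r_t\|^2$.

The recursion is affine and the spaces increase along the run. So the final $d$ is the sum of all the $\delta_t$ and all the $Z_{t,I}$, each multiplied by the operators $T$ that come after it. We bound these terms one at a time.

*The term from $\delta_t$.* This vector is deterministic, and the next $N$ operators use $N$ distinct points. Apply (2.3) to these operators and the contraction property to all later ones. The term has mean square at most $e^{-t}\|r_{t+1}\|^2$.

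*The term from $Z_{t,I}$.* Let $t\ge2$. The next $N-|I|$ operators belong to passes $t$ and $t-1$, and they use each index outside $I$ exactly once. So (2.3) applies to each of them, and together they multiply the mean square by at most
$$\Big(1-\frac{t-1}N\Big)^{N-|I|}\le\exp\Big(-(t-1)+\frac{(t-1)|I|}N\Big)\le e^{3-t}.$$
All later operators are contractions. The term therefore has mean square at most $e^{3-t}\|r_t\|^2$. For $t=1$ this bound is immediate.

Since $f-A_Wf=r_1+d$, Minkowski's inequality gives
$$\mathcal E_W(f)^{1/2}\le\|r_1\|+\sum_{t=1}^Ne^{-t/2}\|r_{t+1}\|+\sum_{t=1}^Nt\,e^{(3-t)/2}\|r_t\|.$$
We conclude with $e^{1/2}+e^{3/2}<7$. $\square$

Set $W_0=L_2(\mu)$. If $1\le s\le N+1$ and $f\in W_{s-1}$, then $r_t=0$ for $t<s$. Summing the remaining terms of (2.1) gives
$$\mathcal E_W(f)^{1/2}\le46\,s\,e^{-s/2}\|f\|.\tag{2.4}$$
The case $s=1$ is a stability bound, valid for every $f$. Applying (2.4) to $f-f_K$ with $s=1$, and to $f_K$ with $s=1+\lfloor N/\Lambda_K\rfloor$, we obtain the following.

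**Corollary 2.1 (All dimensions at once).** *Under (H1) and (H2), the canonical chain satisfies*
$$\mathcal E_W(f)\le C\inf_{K\ge1}\Big(\|f-f_K\|^2+\psi(N/\Lambda_K)\|f\|^2\Big).$$

If $f\in V_K$ with $K$ known, one Kaczmarz pass with step $1/\Lambda_K$ gives the error bound $e^{-N/\Lambda_K}\|f\|^2$. The recycled run has the same exponent without knowing $K$.

The bound (2.1) adds the errors of different frequencies in norm. Our main result adds their squares.

**Theorem 2.2 (Error profile).** *Assume (H1) and (H3). For each $N$ there is a convex combination $A^\star$ of finitely many operators $A_W$, all run on the same sample and chosen independently of $f$ and of the sample, such that*
$$\mathbb E\|f-A^\star f\|^2\le C\sum_{k\ge1}\psi(n/k)\,|\alpha_k|^2\tag{2.5}$$
*for every $f=\sum_k\alpha_k\phi_k$. If $\mu$ is the Haar probability of a compact abelian group, the $\phi_k$ are characters and $c=1$, then the canonical run itself satisfies (2.5).*

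For general systems, the combination comes from a separation argument and is not explicit. The canonical run is then covered by Theorem 2.1.

### 2.4. Application to integration

Assume $\phi_1\equiv1$, and let $g$ be the output of the canonical run or of $A^\star$. Then $\int g\,d\mu$ is the first coefficient of $g$. As in Algorithm 2 of [6], draw $M$ further simulations $Y'_m$ and set
$$\hat I=\int g\,d\mu+\frac1M\sum_{m=1}^M(f-g)(Y'_m).$$
Conditioning on $g$ shows that $\hat I$ is an unbiased estimator of $\mathbb Ef(Y)$, with variance at most $\mathbb E\|f-g\|^2/M$. All the bounds above thus carry over to integration, with a gain of $1/M$.

### 2.5. Comparison with fresh samples

Step $j$ of the original SALT uses a dimension $L_j$, non-decreasing in $j$, and $M_j$ new points. Starting from $g=0$, it adds to $g$ the empirical mean of $(f-g)(Y)\sum_{k\le L_j}\overline{\phi_k(Y)}\phi_k$ over these points. Let $\mathcal E^{\rm fresh}(f)$ be its final mean-square error.

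**Proposition 2.1.** *Assume (H1) and $|\phi_k|\equiv1$. For every deterministic schedule with $\sum_jM_j=N$,*
$$\sum_{k\ge2}\log^+\frac1{\mathcal E^{\rm fresh}(\phi_k)}\le\frac Ne.$$

*Proof.* Take $f=\phi_k$. As long as $L_j<k$, the error has norm at least $1$. Once $L_j\ge k$, the error lies in $V_{L_j}$, and step $j$ multiplies its mean square by exactly $(L_j-1)/M_j$. Since $\log x\le x/e$,
$$\log^+\frac1{\mathcal E^{\rm fresh}(\phi_k)}\le\frac1e\sum_{j:\,L_j\ge k}\frac{M_j}{L_j-1}.$$
When we sum over $k\ge2$, step $j$ is counted $L_j-1$ times. $\square$

Suppose now that $\mathcal E^{\rm fresh}(\phi_k)\le Be^{-\theta N/k}$ for $2\le k\le N$, with $B\ge1$. The proposition forces
$$\theta\le\frac{e^{-1}+\log B}{\sum_{k=2}^N1/k},$$
so $\theta=O(1/\log N)$ for fixed $B$, even if the schedule depends on $N$. With recycling, Corollary 2.1 allows every $\theta<1$, with $B$ depending only on $\theta$.

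## 3. Optimality

An *estimator* is any measurable $L_2(\mu)$-valued function of $(Y_i,f(Y_i))_{i\le N}$, possibly nonlinear or randomized.

### 3.1. A lower bound

Fix $c\ge1$ and $K\ge2$, and put $h=1/(c^2K)$. Let $Y$ be uniform on $[0,1]$, and consider the cells $[jh,(j+1)h)$ for $0\le j<K$. On cell $j$, define
$$\phi_{lK+k}(y)=c\,e^{2\pi ijk/K}e^{2\pi ily/h},\qquad1\le k\le K,\ l\ge0,\tag{3.1}$$
and set these functions to $0$ outside the cells. This system satisfies (H1) and (H3). Its space $V_K$ consists of the functions that are constant on each cell and vanish elsewhere.

**Theorem 3.1.** *For the system (3.1), any estimator $\hat f$ and any $b_1,\dots,b_K>0$,*
$$\sup_{f\in V_K,\ |\alpha_k|\le b_k}\mathbb E\|f-\hat f\|^2\ \ge\ (1-h)^N\,\frac{K^2}{\pi^2\sum_{k\le K}b_k^{-2}}.$$
*If $K\ge\tau:=n/K$, then $(1-h)^N\ge e^{-\tau-2}$.*

*Proof.* Draw all the real and imaginary parts of the coefficients independently. Give those of $\alpha_k$ the density $a^{-1}\cos^2(\pi x/2a)$ on $[-a,a]$, with $a=b_k/\sqrt2$. Its Fisher information is $2\pi^2/b_k^2$, and $|\alpha_k|\le b_k$.

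Let $z_j$ be the value of $f$ on cell $j$, so that $\alpha_k=(cK)^{-1}\sum_jz_je^{-2\pi ijk/K}$. Let $p$ be the joint density of the $z_j$, and let $x$ denote $\operatorname{Re}z_j$ or $\operatorname{Im}z_j$. Moving $x$ at unit speed moves each $\alpha_k$ at speed $1/(cK)$. The scores of the individual coordinates are independent and centered, so
$$\mathbb E(\partial_x\log p)^2=\frac{2\pi^2}{c^2K^2}\sum_kb_k^{-2}.$$
If $G$ is real, square-integrable and depends only on $(z_m)_{m\ne j}$, integration by parts gives $\mathbb E[(G-x)\,\partial_x\log p]=1$. Apply the Cauchy–Schwarz inequality to both choices of $x$. For every complex function $G$ of $(z_m)_{m\ne j}$ we get
$$\mathbb E|z_j-G|^2\ge\frac{c^2K^2}{\pi^2\sum_kb_k^{-2}}.$$

Now condition on the sample points and on the randomization. If cell $j$ contains no point, the mean of $\hat f$ over that cell is such a $G$, and the cell contributes at least $h|z_j-G|^2$ to the error. Each cell is empty with probability $(1-h)^N$. Summing over the $K$ cells proves the first claim.

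Finally, $-N\log(1-h)\le\tau/(1-h)\le\tau+\tau/(K-1)\le\tau+2$. $\square$

**Corollary 3.1 (The prefactors are necessary).** *Let $\eta$ be a non-negative function with $\eta(x)\to0$ as $x\to\infty$. There is no choice of estimators that satisfies (2.5) with $\eta\psi$ in place of $\psi$, for all $N$ and all systems obeying (H1) and (H3) with $c=1$. The same holds for the bound (2.1), with the residuals of the canonical chain and with $\eta(t)t$ in place of $t$.*

*Proof.* Take integers $2\le\tau\le K$, the system (3.1) with $c=1$, and $N=\tau K$. For $k\le K$ put
$$x_k=N/k-\tau\ge\tau(K-k)/K,\qquad b_k^2=e^{x_k/2}.$$
Then $\sum_kb_k^{-2}\le1+2K/\tau\le3K/\tau$. By Theorem 3.1, every estimator has worst-case error at least $K\tau e^{-\tau}/C$ on the box $\{f\in V_K:|\alpha_k|\le b_k\}$.

On this box, the sum in (2.5) is at most
$$e^{-\tau}\sum_k(1+\tau+x_k)^2e^{-x_k/2}\le C\tau^2e^{-\tau}\sum_ke^{-x_k/4}\le CK\tau e^{-\tau}.$$
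In (2.1), $r_t=0$ for $t\le\tau$. For $t>\tau$, the residual has at most $(K/\tau)(1+t-\tau)$ non-zero coefficients, each of square at most $e^{(t-\tau)/2}$. Hence the square of the sum in (2.1) is also at most $CK\tau e^{-\tau}$.

Both sums involve only arguments $N/k\ge\tau$ and $t\ge\tau$. Inserting $\eta$ therefore makes both bounds $o(K\tau e^{-\tau})$ as $\tau\to\infty$, which is a contradiction. $\square$

### 3.2. Minimax risk on ellipsoids

For positive weights $w=(w_k)$, let $F_w=\{\sum_k\alpha_k\phi_k:\sum_kw_k^2|\alpha_k|^2\le1\}$. Define
$$R_N(w)=\sup_{\mu,(\phi_k)}\ \inf_{\hat f}\ \sup_{f\in F_w}\mathbb E\|f-\hat f\|^2,$$
where the outer supremum runs over all systems satisfying (H1) and (H3) with the given $c$.

**Theorem 3.2.** *Let $w$ be non-decreasing, with $k\mapsto\log w_k$ concave. Assume that $\psi(n/k)/w_k^2$ attains its maximum over $k$ at some $K\ge\max(2,\sqrt n)$. Then*
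$$R_N(w)\asymp\max_{k\ge1}\frac{\psi(n/k)}{w_k^2}.$$
*For each system, the upper bound is achieved by $A^\star$, which does not depend on $w$.*

*Proof.* The upper bound follows from (2.5). For the lower bound, use the system (3.1) with this $K$, and put $\tau=n/K\le K$ and $S=\sum_{k\le K}w_k$. The box with $b_k^2=1/(w_kS)$ lies in $F_w$, and $\sum_kb_k^{-2}=S^2$. Theorem 3.1 gives
$$R_N(w)\ge e^{-\tau-2}K^2/(\pi^2S^2).$$
It is therefore enough to show that $S\le11Kw_K/(1+\tau)$.

For $\tau<6$ this follows from $S\le Kw_K$. For $\tau\ge6$ we have $n/(K+1)\ge3$, and $(\log\psi)'\le-1/2$ on $[3,\infty)$. Comparing the maximum at $K$ with the value at $K+1$ yields
$$2\log\frac{w_{K+1}}{w_K}\ge\log\frac{\psi(n/(K+1))}{\psi(\tau)}\ge\frac{\tau}{2(K+1)}\ge\frac\tau{4K}.$$
By concavity, $w_{K-j}\le w_Ke^{-j\tau/(8K)}$. Hence $S\le w_K(1+8K/\tau)\le9Kw_K/\tau$, which suffices. $\square$

So on these classes the factor $(1+n/k)^2$ is unavoidable even for an estimator that knows $w$. The hard system depends on $N$ and $w$. We make no such lower-bound claim for a particular system such as the Chebyshev polynomials.

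## 4. Examples

### 4.1. Sobolev ellipsoids

Let $w_k=k^s$ with $1\le s\le\sqrt n/8$. In the variable $x=n/k$, the quantity to maximize is $n^{-2s}(1+x)^2x^{2s}e^{-x}$. It is log-concave, and its maximizer lies in $[2s,2s+2]$, hence below $\sqrt n/2$. The maximizing integer is thus at least $\lfloor2\sqrt n\rfloor$, and Theorem 3.2 applies.

Bound the maximum from above using $(1+x)^2\le2+2x^2$, and from below by taking $k=\lceil n/(2s)\rceil$. This gives
$$R_N(w)\asymp s^2\Big(\frac{2s}{en}\Big)^{2s},$$
with constants independent of $s$, $c$ and $N$.

### 4.2. Analytic ellipsoids

Let $w_k^2=e^{ak}$, with $n\ge64$ and $1/n\le a\le1/16$. The function $(1+x)^2e^{-x-an/x}$ is log-concave, and its maximizer is at most $2+\sqrt{an}\le\sqrt n/2$. So Theorem 3.2 applies again.

For the upper estimate write $x+an/x=2\sqrt{an}+(x-\sqrt{an})^2/x$. For the lower estimate take $k=\lceil\sqrt{n/a}\rceil$. We obtain
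$$R_N(w)\asymp an\,e^{-2\sqrt{an}}.$$

### 4.3. Chebyshev polynomials

Take the tensorized Chebyshev polynomials on $(-1,1)^d$, ordered by maximal degree, so that $c=2^{d/2}$. If $f$ has square-integrable derivatives up to order $L$ for the Chebyshev weight, then $\|f-f_K\|\le C_f(K+1)^{-L/d}$ by [6, (3.17)]. Since $K_t+1>n/t$, Theorem 2.1 gives for the canonical run
$$\mathcal E_W(f)^{1/2}\le7C_f\,2^LN^{-L/d}\sum_{t\ge1}t^{1+L/d}e^{-t/2}.$$
With $M=N$ in Section 2.4, the integration error is $O(N^{-L/d-1/2})$. These are the rates that [6] obtains when its growth parameter is below a threshold depending on $L$. The canonical run has them for every $L$ at once.

## Appendix A. Proof of Theorem 2.2

The idea is to fix a covariance operator for $f$ and to tilt the spaces $V_{K_t}$ so that $f$ splits into uncorrelated pieces adapted to the new chain. The errors of these pieces add in square. A separation argument then removes the dependence on the covariance.

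For $1\le t\le N$, let $H_t$ be the span of the $\phi_k$ with $K_{t+1}<k\le K_t$. Let $D_t$ be its dimension and $\Pi_t$ the orthogonal projection on it. Put
$$V=V_{K_1}=\bigoplus_tH_t,\qquad\Delta=\sum_tt^2e^{-t}\Pi_t,\qquad q=2/3.$$
A *tilt* is a family of linear maps $\Theta_s:H_s\to H_1\oplus\dots\oplus H_{s-1}$ such that
$$\|\Pi_t\Theta_s\|\le\varepsilon q^{s-t}\qquad(t<s).$$
The absolute constant $\varepsilon\in(0,1/16]$ is fixed in the next lemma. We write $J_sa=a+\Theta_sa$ for $a\in H_s$. We will use repeatedly that $s/t\le1+s-t$ for $1\le t\le s$.

**Lemma A.1.** *If $\varepsilon$ is small enough, then for every tilt the spaces $W_{s-1}=\sum_{u\ge s}J_uH_u$, $2\le s\le N+1$, form a chain.*

*Proof.* The spaces are nested and $W_N=\{0\}$. Let $2\le s\le N$ and $v=\sum_{u\ge s}J_ua_u$. Put $v_t=\|\Pi_tv\|$, $\rho=3/4$ and $S=\sum_{u\ge s}\rho^{u-s}\|a_u\|$.

For $u\ge s$ we have $\|a_u\|\le v_u+\varepsilon\sum_{m>u}q^{m-u}\|a_m\|$. Multiply by $\rho^{u-s}$ and sum over $u$. Since $\sum_{j\ge1}(q/\rho)^j=8$, we get $S\le\sum_{u\ge s}\rho^{u-s}v_u+8\varepsilon S$. Consequently, for $t<s$,
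$$v_t\le\varepsilon\rho^{s-t}S\le2\varepsilon\rho^{s-t}\sum_{u\ge s}\rho^{u-s}v_u.$$

Let $\beta=\sum_{t<s}\rho^{s-t}\sqrt{D_t}$. By (H3), almost everywhere,
$$|v|\le c\sum_t\sqrt{D_t}\,v_t\le c\sum_{u\ge s}\big(\sqrt{D_u}+2\varepsilon\beta\rho^{u-s}\big)v_u.$$
The Cauchy–Schwarz inequality and $\sum_{u\ge s}D_u=K_s$ give
$$|v|^2\le c^2\|v\|^2\Big[K_s+4\varepsilon\sum_{t<s\le u}\rho^{u-t}\sqrt{D_tD_u}+\frac{4\varepsilon^2\beta^2}{1-\rho^2}\Big].\tag{A.1}$$

If $t<s\le u$ and $D_t,D_u\ge1$, then
$$\sqrt{D_tD_u}\le D_t+D_u-1\le K_t-K_{u+1}-1\le\frac nt-\frac n{u+1}\le\frac{n(1+u-t)^2}{s^2}.$$
So the double sum in (A.1) is at most $Cn/s^2$. Also, for $t<s$,
$$D_t\le K_t-K_s\le\Big(\frac ns-K_s\Big)+\frac{n(1+s-t)^2}{s^2},$$
which gives $\beta^2\le3\sum_{t<s}\rho^{s-t}D_t\le9(n/s-K_s)+Cn/s^2$.

The bracket in (A.1) is therefore at most $K_s+C\varepsilon^2(n/s-K_s)+C\varepsilon n/s^2$. For small $\varepsilon$ this is at most $n/s+n/s^2\le n/(s-1)$. Thus $|v|^2\le\frac N{s-1}\|v\|^2$. $\square$

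The next lemma is a block Cholesky factorization, with pivots enlarged just enough to produce a tilt.

**Lemma A.2.** *For every positive definite operator $\Gamma$ on $V$, there are a tilt and positive operators $M_s$ on $H_s$ such that*
$$\Gamma\le\sum_sJ_sM_sJ_s^*,\qquad\sum_ss^2e^{-s}\operatorname{tr}M_s\le C\operatorname{tr}(\Delta\Gamma).$$

*Proof.* Put $\Gamma_N=\Gamma$ and proceed downwards in $s$, skipping empty blocks. Suppose that $\Gamma_s$ is positive definite on $H_s\oplus(H_1\oplus\dots\oplus H_{s-1})$, and write
$$\Gamma_s=\begin{pmatrix}A&B^*\\B&E\end{pmatrix},\qquad G=\varepsilon^{-1}\sum_{t<s}q^{t-s}\Pi_t.$$
Define
$$M_s=(A^2+B^*G^2B)^{1/2},\qquad\Theta_s=BM_s^{-1},\qquad\Gamma_{s-1}=E-BM_s^{-1}B^*.$$

The square root is operator monotone [2, Chapter V], so $M_s\ge A$. It follows that
$$0<E-BA^{-1}B^*\le\Gamma_{s-1}\le E,\qquad\Gamma_s\le J_sM_sJ_s^*+\Gamma_{s-1}.$$
Iterating gives the first claim. Since $B^*G^2B\le M_s^2$, we also have $\|G\Theta_s\|\le1$, so $(\Theta_s)$ is a tilt.

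Let $\sigma_t=\operatorname{tr}(\Pi_t\Gamma\Pi_t)$. The diagonal blocks only decrease during the construction, so the $t$-th diagonal block of $\Gamma_s$ has trace at most $\sigma_t$. Factor $\Gamma_s=RR^*$ and apply the Cauchy–Schwarz inequality for Hilbert–Schmidt norms. This bounds the trace norm of $\Pi_tB$ by $\sqrt{\sigma_s\sigma_t}$. Now $\operatorname{tr}M_s$ is the trace norm of the block column with entries $A$ and $GB$, so
$$\operatorname{tr}M_s\le\sigma_s+\varepsilon^{-1}\sum_{t<s}q^{t-s}\sqrt{\sigma_s\sigma_t}.$$
With $x_t=te^{-t/2}\sqrt{\sigma_t}$, we obtain
$$\sum_ss^2e^{-s}\operatorname{tr}M_s\le\sum_sx_s^2+\varepsilon^{-1}\sum_{t<s}(1+s-t)(q\sqrt e)^{t-s}x_sx_t\le C\sum_tx_t^2,$$
because $q\sqrt e>1$. Finally $\sum_tx_t^2=\operatorname{tr}(\Delta\Gamma)$. $\square$

*Proof of Theorem 2.2.* If $k>K_1$, then $n/k<1$ and $\psi(n/k)\ge1$. The stability bound in (2.4) passes to convex combinations, so it handles $f-f_{K_1}$. By linearity it remains to treat $f\in V$, and we may assume $V\ne\{0\}$.

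For a chain $W$, let $Q_W\ge0$ be the operator on $V$ defined by $\langle Q_Wf,f\rangle=\mathcal E_W(f)$. Given $\Gamma>0$, take the tilt of Lemma A.2 and the chain of Lemma A.1. For $a\in H_s$ we have $J_sa\in W_{s-1}$ and $\|J_sa\|^2\le2\|a\|^2$. So (2.4) gives $J_s^*Q_WJ_s\le Cs^2e^{-s}I$, and
$$\operatorname{tr}(Q_W\Gamma)\le\sum_s\operatorname{tr}(J_s^*Q_WJ_sM_s)\le C_1\operatorname{tr}(\Delta\Gamma)$$
for an absolute constant $C_1$. Applying this to $\Gamma+\delta I$ and letting $\delta\to0$, we get
$$\inf_W\operatorname{tr}(Q_W\Gamma)\le C_1\operatorname{tr}(\Delta\Gamma)\qquad\text{for every }\Gamma\ge0.\tag{A.2}$$

We claim that the convex hull of the $Q_W$ meets the open convex set $\mathcal O=\{Q=Q^*:Q<2C_1\Delta\}$. If not, there is a Hermitian $\Gamma\ne0$ with $\operatorname{tr}(Q\Gamma)\le\operatorname{tr}(Q_W\Gamma)$ for all $Q\in\mathcal O$ and all $W$. The set $\mathcal O$ is stable under subtraction of positive operators, so $\Gamma\ge0$. Letting $Q\to2C_1\Delta$ then contradicts (A.2), since $\operatorname{tr}(\Delta\Gamma)>0$.

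Hence some finite convex combination satisfies $\sum_j\lambda_jQ_{W^j}\le2C_1\Delta$. Put $A^\star=\sum_j\lambda_jA_{W^j}$. By convexity,
$$\mathbb E\|f-A^\star f\|^2\le2C_1\langle\Delta f,f\rangle,\qquad f\in V.$$
If $\phi_k\in H_t$, then $t\le n/k<t+1$, so $t^2e^{-t}\le e\,\psi(n/k)$. This proves (2.5).

Finally, let the $\phi_k$ be characters and let $W$ be the canonical chain. The kernels $\kappa_t$ and the law of the sample are translation invariant, so $\mathcal E_W$ is translation invariant too. Thus $Q_W$ commutes with translations and is diagonal in the basis of characters. Its $k$-th diagonal entry is at most $C\psi(N/k)$ by Corollary 2.1. $\square$

## References

[1] B. Adcock, A. Gupta, Universal, sample-optimal algorithms for recovery of anisotropic functions from i.i.d. samples, arXiv:2604.07660 (2026).

[2] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[3] A. Cohen, M.A. Davenport, D. Leviatan, On the stability and accuracy of least squares approximations, Found. Comput. Math. 13 (2013) 819–834.

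[4] A. Cohen, M. Dolbeault, Optimal pointwise sampling for $L^2$ approximation, J. Complexity 68 (2022) 101602.

[5] R.D. Gill, B.Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, Bernoulli 1 (1995) 59–79.

[6] E. Gobet, K. Surana, A new sequential algorithm for $L_2$-approximation and application to Monte-Carlo integration, preprint.

[7] D. Krieg, Optimal Monte Carlo methods for $L^2$-approximation, Constr. Approx. 49 (2019) 385–403.

[8] S. Maire, Reducing variance using iterated control variates, J. Stat. Comput. Simul. 73 (2003) 1–29.

[9] D. Needell, Randomized Kaczmarz solver for noisy linear systems, BIT 50 (2010) 395–403.

[10] L. Pillaud-Vivien, A. Rudi, F. Bach, Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes, arXiv:1805.10074 (2018).

[11] M. Sonnleitner, M. Ullrich, On the power of iid information for linear approximation, arXiv:2310.12740 (2023).

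[12] T. Strohmer, R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl. 15 (2009) 262–278.

[13] G.W. Wasilkowski, H. Woźniakowski, The power of standard information for multivariate approximation in the randomized setting, Math. Comp. 76 (2007) 965–988.

[14] T. Zhang, N. Simon, A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids, arXiv:2104.00846 (2021).
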